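# Load-Buffering Cycles and the Undecidability of Verification under Promising 2.0

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdulla, Atig, Godbole, Krishna and Vafeiadis proved that reachability for finite-state programs with relaxed accesses is undecidable under the promising semantics PS 2.0, and decidable when the number of outstanding promises is bounded. We ask whether this bound can be traded for a restriction on the *architecture*, that is, on which processes may read and write which locations. For fence-free relaxed programs with at least three data values, we show that this is possible only when the architecture makes promises useless.

The core result is undecidability for two processes and two single-writer, single-reader locations, with three values and three context switches. On this architecture the problem is decidable with two values, or with two context switches. It is also decidable if the certification of promises is dropped, so certification itself causes the undecidability. We then obtain a trichotomy. For every fixed architecture, with at least three values and processes given as finite automata, reachability is NL-complete, NP-complete or undecidable. The last case occurs exactly when the architecture has a load-buffering cycle.

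## 1 Introduction

A memory model for C/C++ has to let a store overtake an earlier load, and it should not let values justify themselves out of thin air. The promising semantics [9] and its successor PS 2.0 [11] meet both demands through one mechanism. A process may *promise* a write ahead of time, provided that it can *certify* the promise by showing that it could perform the write when run alone.

The standard test of this mechanism is *load buffering* (LB). One process reads $y$ and writes $x$, and a second reads $x$ and writes $y$. We call this pattern of accesses the LB architecture, and we allow the two processes to be arbitrary finite-state programs.

Abdulla et al. [1] studied reachability under the relaxed fragment PS 2.0-rlx. They proved it undecidable, using two processes, six locations and a data domain that grows with the instance. They also proved it decidable when boundedly many promises are outstanding at any time. That bound discards executions, so one would like to know which programs can be verified without it. We answer this question for all classes of fence-free relaxed programs that are defined by an architecture and have at least three values.

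Our main result is that the LB architecture is already undecidable, even if the second process only copies $x$ to $y$. We also locate the thresholds exactly.

| Semantics on the LB architecture | Reachability | Reference |
|---|---|---|
| PS 2.0, boundedly many promises | decidable | [1] |
| PS 2.0, two values | decidable | Theorem 4.2 |
| PS 2.0, two context switches | decidable | Theorem 4.2 |
| PS 2.0, three values, three or more context switches | **undecidable** | Theorem 3.1 |
| Promises without certification | decidable | Theorem 4.1 |

On this architecture, PS 2.0 thus lies between a stronger and a weaker semantics that are both decidable. This is why a different kind of reduction is needed. The reduction of [1] uses a special branch to make certification succeed, and its correctness rests on the reads and writes that are finally executed. By the last row of the table, no such argument exists for LB.

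Our reduction computes with the certifications. The executed run checks a computation of a counter machine whose counters may gain spuriously. The certifications, which are never executed, maintain a counting invariant on the memory, and this invariant rules out the gains.

The reduction works on every directed cycle through at least two processes and two locations. If an architecture has no such cycle, we show that promises are redundant and that reachability is NL-complete or NP-complete (Theorem 5.1). We also show that if both processes may read and write both locations, then two shared bits and two context switches give undecidability (Theorem 3.5).

**Related Work.** Decidability of reachability has been studied for TSO and its relaxations [3] and for release-acquire [2, 6]. Besides [1], the closest result is due to Conrado, Spengler, Atig and Pavlogiannis [7, Theorem 7.1]. They prove undecidability with two threads and two locations for the Relaxed model, which requires only coherence. Their threads both write to both locations, and stay in step on each. Theorem 3.5 uses the same plan, with a counting argument that needs only one bit per location. By Theorem 4.1, that plan cannot give Theorem 3.1.

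It is known that a process may certify a promise on one branch and later justify it on another [8, 13]. We use this freedom as a means of computation. Two of our decidability results rely on the Post embedding problem of Chambart and Schnoebelen [4]. The same authors classified topologies of lossy and perfect channels [5]. That an embedding plus a length constraint forces equality is a familiar device in that area. Making promises before executing anything, as in Lemma 4.3, is an idea from Pulte et al. [16]. Lemmas 5.2 and 5.3 follow the critical-cycle reasoning of Shasha and Snir [17], and Lemma 5.2 is a static relative of the load-buffering race freedom of Moiseenko et al. [13].

## 2 Preliminaries

### 2.1 Notations

Let $\mathsf{Val}$ be a finite set of values containing $0$. For words over $\mathsf{Val}$, we write $u\sqsubseteq w$ if $u$ is a (scattered) subword of $w$. We write $u\preceq w$ if there is a non-decreasing, letter-preserving map from the positions of $u$ to the positions of $0w$. Thus $u\preceq w$ says that $u$ can be read from a location that starts at $0$ and receives the writes $w$. Both relations are transitive, and $\sqsubseteq$ implies $\preceq$.

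A word $u$ is *reduced* if $0u$ has no two equal adjacent letters. In that case the map is injective and avoids the first position of $0w$. Hence

$$u \text{ reduced and } u\preceq w \quad\Longrightarrow\quad u\sqsubseteq w. \tag{1}$$

### 2.2 Programs and Architectures

A program has finitely many processes and locations. A process is a finite automaton with an initial state and a set of *target* states. Its transitions are labelled by $\varepsilon$, by reads $\mathtt{rd}(x,v)$, by writes $\mathtt{wt}(x,v)$, or by atomic updates $\mathtt{U}(x,v,v')$. All accesses are relaxed, and there are no fences. A *path* starts in the initial state, and it is *accepting* if it ends in a target state. Complexity is measured in the size of the automata.

An *architecture* is a directed bipartite graph on a nonempty set of processes and a set of locations. An edge $p\to x$ allows $p$ to write $x$, and an edge $x\to p$ allows $p$ to read $x$. An update needs both edges. We assume that every location has a reader and a writer. This loses nothing, since writes to an unread location can be replaced by $\varepsilon$, and reads of an unwritten location return $0$. The *underlying graph* has one undirected edge $\{p,x\}$ whenever $p$ may access $x$.

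For $k\ge2$, the *ring* $R_k$ is the architecture

$$p_1\to x_1\to p_2\to x_2\to\cdots\to p_k\to x_k\to p_1 .$$

Its indices are taken modulo $k$. The LB architecture is $R_2$. A *load-buffering cycle* in an architecture is a subgraph isomorphic to some $R_k$.

### 2.3 The Promising Semantics

We recall PS 2.0-rlx from [1, 11]. We omit message views, which relaxed reads ignore.

**States.** A *message* is a triple $(x,v,(f,t])$ with rational endpoints, and $t$ is its *timestamp*. A *reservation* is a pair $(x,(f,t])$. The memory is a set of messages and reservations whose intervals on each location are disjoint. Initially it contains $(x,0,(0,0])$ for each $x$. Each process has a view $V$ from locations to timestamps, initially $0$, and a promise set, initially empty. A message $(x,v,(f,t])$ is *fresh* if its interval is unused and no message on $x$ has left endpoint $t$.

**Steps.** A process can take $\varepsilon$-transitions and the following steps.

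- A *read* of $x$ takes the value of a message with timestamp $t\ge V(x)$, and sets $V(x)=t$.
- A *write* of $v$ to $x$ produces a message $(x,v,(f,t])$ with $t>V(x)$, and sets $V(x)=t$. There are three ways to do so:
  - add a fresh message to the memory;
  - *fulfil* one of its own promises, which then leaves the promise set;
  - *split* one of its own promises $(x,v',(f,t'])$ with $f<t<t'$, which then shrinks to $(t,t']$.
- An *update* reads a message with timestamp $t$ and writes a message with left endpoint $t$.
- A *promise* adds a fresh message to the memory and to the promise set.
- A process can add a reservation to the memory and to its promise set, and can later cancel it.

Messages are never removed, and their values and timestamps never change. A promised message leaves the promise set only by being fulfilled.

**Consistency.** The *capped memory* for a process fills all gaps between existing intervals with reservations. It also appends to each location a message that repeats the last value, unless that location ends in a reservation of the process. A *certification* is a sequence of steps of the process alone, from the capped memory, that empties its promise set. A state is *consistent* if every process has a certification.

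**The Reachability Problem.** A *context* is a possibly empty sequence of steps of one process that ends in a consistent state. A *run* is a sequence of contexts from the initial state. A run with $c+1$ contexts has $c$ context switches. It is *successful* if at the end every process is in a target state and every promise set is empty. The reachability problem asks whether a successful run exists.

The requirement of empty promise sets is the one used in the decidability proof of [1]. Our two undecidability proofs also work without it.

### 2.4 Coherent Executions

A sequence of accesses to one location is *legal* if each read or update returns the value of the latest preceding write or update, or $0$ if there is none. A *coherent execution* consists of one path per process and one *history* per location. The history of $x$ is a legal ordering of all accesses to $x$ that agrees with the order of each path. The execution is successful if all its paths are accepting. This is the coherence-only, or Relaxed, model.

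**Lemma 2.1.** *The paths executed in a run that ends without outstanding promises form a coherent execution.*

*Proof.* Every non-initial message was produced by exactly one write or update. Order the accesses to $x$ by the timestamp that they write or, for plain reads, that they read. Among accesses with the same timestamp, put the writer first and the reads in their order in the run.

This order agrees with each path, because views never decrease and strictly increase at writes. Plain reads return the latest value by construction. An update that reads timestamp $t$ occupies an interval $(t,t']$, which contains no other timestamp. So it also returns the latest value. ∎

The proof does not use consistency. Conversely, if consistency is not required, any coherent execution on a ring can be run by first promising all its writes. On rings, therefore, coherent executions are exactly PS 2.0 without certification.

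## 3 Undecidability of Reachability on Rings

**Theorem 3.1.** *Let $\mathsf{Val}=\{0,1,2\}$.*

1. *For every $k\ge2$, reachability under PS 2.0-rlx is undecidable on $R_k$. This holds even if each of $p_2,\dots,p_k$ is the loop that copies its input location to its output location.*
2. *On $R_2$, it is undecidable whether there is a successful run with at most three context switches. This holds for a fixed process $p_2$.*

*In both cases the processes are deterministic: they branch only on the values they read.*

Sections 3.1–3.4 prove the theorem by a reduction from two-counter machines.

### 3.1 Counters as Words

A *machine* $M$ is a partial deterministic finite automaton over $\{-1,0,1\}\times\{\mathit{true},\mathit{false}\}$ whose accepting states have no outgoing transitions. A *computation* of $M$ is a sequence $b_1,\dots,b_{m+2}$ of natural numbers such that:

- $b_1=b_2=b_{m+1}=b_{m+2}=0$;
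- $M$ accepts the word whose $i$-th letter, for $1\le i\le m$, is $(b_{i+2}-b_i,\ [b_i=0])$.

It is undecidable whether a machine has a computation. To see this, take a two-counter machine [12] that starts with empty counters and empties them before halting. Let $b_{2t-1}$ and $b_{2t}$ be its counters before step $t$. Two consecutive letters give the changes and the zero tests of one step, and $M$ checks them against the finite control.

For $n\ge0$ and $\delta\in\{-1,0,1\}$, define

$$\mathsf{cell}(n,\delta)=(20)^{1-\delta}\,(12)^{n+1}\,0 .$$

It records a counter value $n$ that was reached by the change $\delta$. A concatenation of cells is reduced, and its decomposition into cells is unique.

We use two measures on words over $\{0,1,2\}$:

- $\mathsf{blk}(w)$ is the largest $n$ such that $w$ has a subword in $(\{1,2\}0)^n$;
- $\mathsf{alt}(w)$ is the length of the longest prefix of $1010\cdots$ that is a subword of $w$.

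The subwords in both definitions are reduced. So by (1), both measures are monotone under $\preceq$. Also, $\mathsf{blk}(w)$ is at most the number of zeros in $w$.

Let $w$ consist of $\ell$ cells with second components $\delta_1,\dots,\delta_\ell$. The $i$-th cell has $2-\delta_i$ zeros, each preceded by a $2$. Deleting all letters $2$ from $w$ leaves exactly $\ell$ maximal runs of ones, each followed by a zero. Hence

$$\mathsf{blk}(w)=2\ell-\sum_i\delta_i,\qquad \mathsf{alt}(w)=2\ell. \tag{2}$$

### 3.2 The Program

The code is in Figure 1. In process $p_j$, `src` stands for $x_{j-1}$ and `dst` for $x_j$. Process $p_1$ runs Main. For part 1 of the theorem, all other processes run Echo. For part 2, process $p_2$ runs Echo′. The target of Main is the end of Check. The target of the other processes is the head of the Echo loop.

```
Main:    r = src
         if r == 0: Seed   else if r == 1: Expand   else: Check

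Echo:    while true: { s = src; dst = s }

Echo':   s = src
         if s == 0: Seed   else: { dst = s; Echo }

Seed:    while true: { dst = 1; dst = 0 }

Expand:  dst = 2; dst = 0
         while true:
             s = src
             if s != r: dst = 2
             while s == r: { dst = 1; dst = 2; s = src }
             assume(s == 1 - r); r = s; dst = 0

Check:   read the rest of cell(0,0) cell(0,0)    // Main read the first 2
         d = 0; d' = 0; q = initial state of M
         while q is not accepting:
             read a word (20)^(1-δ) 12           // this determines δ
             write (20)^(1-d)
             read a word (12)^n 0 with n >= δ,
                 and meanwhile write (12)^(n-δ+1) 0
             q = successor of q on (δ, [n-δ == 0]); d = d'; d' = δ
         write cell(0,d) cell(0,d')
```

*Figure 1. The program for a machine $M$. Check blocks on an unexpected value or a missing transition of $M$.*

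Check is finite-state because it never stores $n$. It copies the factors $12$ one at a time, adjusts their number by a constant, and counts only far enough to compare $n$ with $\delta$.

For a path $\pi$, let $\mathsf{in}(\pi)$ and $\mathsf{out}(\pi)$ be the words of values that it reads and writes. Iteration $i$ of Check reads input cell $i+2$ and writes output cell $i$. So the accepting paths of Main have exactly the following inputs $u$ and outputs $v$:

$$u=\prod_{i=1}^{m+2}\mathsf{cell}(a_i,\delta_i),\qquad v=\prod_{i=1}^{m+2}\mathsf{cell}(b_i,\delta_i), \tag{3}$$

where

- $a_1=a_2=\delta_1=\delta_2=0$ and $b_{m+1}=b_{m+2}=0$;
- $a_{i+2}=b_i+\delta_{i+2}$ for $1\le i\le m$;
- $M$ accepts the word with letters $(\delta_{i+2},[b_i=0])$ for $1\le i\le m$.

Consequently, **$M$ has a computation if and only if Main has an accepting path with $u=v$**. Moreover, $\sum a_i-\sum b_i=\sum\delta_i$. Together with (2), this shows that every accepting path satisfies

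$$|u|-|v|=2\sum_i\delta_i=2\bigl(\mathsf{alt}(v)-\mathsf{blk}(v)\bigr). \tag{4}$$

Coherence around the ring will give $u\sqsubseteq v$. Certification will give $\mathsf{blk}(v)\le\mathsf{alt}(v)$. By (4), these two facts force $u=v$.

### 3.3 From a Computation to a Run

Suppose that an accepting path of Main reads and writes the same word $w$. By (2) and (4), $\mathsf{blk}(w)=\mathsf{alt}(w)=N$, where $N=2(m+2)$. So $w=B_1\cdots B_N$, where $B_1=20$ and each $B_i$ is $20$ or $(12)^l0$ with $l\ge1$. Fix a set $S$ of positions of $w$ that spell $(10)^{N/2}$.

On every location, we represent position $i$ of $w$ by a message with value $w[i]$ and interval $(2i-1,2i]$. For part 1, the run is as follows.

1. Process $p_1$ promises the positions in $S$ on $x_1$. To certify, it reads the initial $0$ of $x_k$ and runs Seed.
2. For $j=2,\dots,k$ in turn, $p_j$ promises the positions in $S$ on $x_j$. To certify, it copies them from $x_{j-1}$.
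3. Process $p_1$ promises all remaining positions of $w$. To certify, it uses the $N$ promises on $x_k$, whose values are $1,0,1,0,\dots$. It reads the first, enters Expand and writes $B_1$. For $i\ge2$, it writes $B_i=20$ by reading the $i$-th promise at once. It writes $B_i=(12)^l0$ by first rereading the $(i-1)$-th promise $l$ times and then reading the $i$-th.
4. For $j=2,\dots,k$ in turn, $p_j$ executes Echo on all of $w$. It fulfils its promises at the positions in $S$ and writes fresh messages at the others.
5. Process $p_1$ reads $w$ from $x_k$, executes Check and fulfils all its promises.

Each certification reads only existing messages and writes only by fulfilling promises. It is therefore possible in the capped memory, and it remains possible until its process moves again. So every context ends in a consistent state, and the run is successful.

For part 2, omit step 1. In step 2, Echo′ certifies by reading the initial $0$ of $x_1$ and running Seed. In step 4 it enters Echo, since $w$ begins with $2$. This run has four contexts.

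### 3.4 From a Run to a Computation

We now consider an arbitrary run, with any number of contexts. The *content* $X_j$ of $x_j$ is the word of values of its non-initial messages, including promises, in timestamp order.

**Lemma 3.2.** *Consider a run of any program on $R_k$. A context of $p_j$ replaces $X_j$ by a superword and changes no other content. At the end of every context, each $p_j$ has a path $\pi$, extending the path it has executed, with*

$$\mathsf{in}(\pi)\preceq X_{j-1}\quad\text{and}\quad X_j\sqsubseteq\mathsf{out}(\pi).$$

*If $p_j$ has no outstanding promise, the executed path itself has these properties.*

*Proof.* A promise by $p_j$ on a location other than $x_j$ could never be fulfilled. So no such promise occurs in a context or in a certification. The first claim follows, since messages are never removed.

Let $\pi$ be the executed path followed by the path of a certification. The latter is taken to be empty if there is no promise. The reads of $\pi$ take messages on $x_{j-1}$ in non-decreasing timestamp order. These are the initial message, the messages of $X_{j-1}$, and possibly the cap, which repeats the last value. Hence $\mathsf{in}(\pi)\preceq X_{j-1}$.

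Every message of $X_j$ has either been written already or is fulfilled in the certification. The writes of $\pi$ have increasing timestamps. Hence $X_j\sqsubseteq\mathsf{out}(\pi)$. ∎

**Lemma 3.3.** *Let $\pi$ be any path of Main, Echo or Echo′, accepting or not, and let $X\sqsubseteq\mathsf{out}(\pi)$. Then*

$$\mathsf{blk}(X)\le\max\{\mathsf{alt}(X),\ \mathsf{alt}(\mathsf{in}(\pi)),\ \mathsf{blk}(\mathsf{in}(\pi))\}.$$

*Proof.* We go through the branches that $\pi$ can take.

- *Seed.* Here $X\in\{0,1\}^*$, so $\mathsf{blk}(X)\le\mathsf{alt}(X)$.
- *Expand.* The successive values of `r` are $1,0,1,0,\dots$, and they form a subword of $\mathsf{in}(\pi)$. The $i$-th zero is written only after the $i$-th of these values has been read. So $\mathsf{out}(\pi)$ has at most $\mathsf{alt}(\mathsf{in}(\pi))$ zeros.
- *Check.* Output cell $i$ is begun only after input cell $i$ has been read in full, and the two cells have the same number of zeros. So $\mathsf{out}(\pi)$ has at most $\mathsf{blk}(\mathsf{in}(\pi))$ zeros.
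- *Echo, and the second branch of Echo′.* Here $\mathsf{out}(\pi)$ is a prefix of $\mathsf{in}(\pi)$. ∎

**Lemma 3.4.** *At the end of every context of the program of Figure 1,*

$$\max_j\mathsf{blk}(X_j)\le\max_j\mathsf{alt}(X_j).$$

*Proof.* Initially both sides are $0$. A context of $p_j$ changes only $X_j$, say to $X_j'$, and it does not decrease the right side. By Lemmas 3.2 and 3.3 and the monotonicity of the measures,

$$\mathsf{blk}(X_j')\le\max\{\mathsf{alt}(X_j'),\ \mathsf{alt}(X_{j-1}),\ \mathsf{blk}(X_{j-1})\}.$$

The first two terms are bounded by the new right side. So is the third, by the induction hypothesis. ∎

*Proof of Theorem 3.1.* Consider the end of a run in which every process is at its target. Process $p_1$ has terminated, so by consistency it has no outstanding promise. Let $u$ and $v$ be its input and output, as in (3). Then $X_1=v$, and $u\preceq X_k$ by Lemma 3.2.

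Every other $p_j$ is in the Echo loop, so Lemma 3.2 gives $X_j\preceq X_{j-1}$. Hence $X_j\preceq v$ for all $j$, and $u\preceq v$. Since $u$ is reduced, (1) gives $u\sqsubseteq v$. By Lemma 3.4,

$$\mathsf{blk}(v)=\mathsf{blk}(X_1)\le\max_j\mathsf{alt}(X_j)\le\mathsf{alt}(v).$$

By (4), $|u|\ge|v|$. Therefore $u=v$, and $M$ has a computation. Section 3.3 gives the converse, with three context switches in the case of part 2. ∎

### 3.5 Locations with Two Writers

Section 4 shows that on $R_2$ neither the three values nor the three switches can be reduced. Both can be reduced when the locations have two writers.

**Theorem 3.5.** *Reachability under PS 2.0-rlx is undecidable for update-free programs with two nondeterministic processes, two locations and $\mathsf{Val}=\{0,1\}$. It remains so for runs with at most two context switches.*

*Proof.* Each process remembers, for each location, the last value that it read or wrote there, initially $0$. Let $F$ be the action that writes the complement of this value. Let $O$ be the action that reads the complement. Process $p$ encodes the letters $a,b$ as $FO,OF$ respectively. Process $q$ encodes them as $OF,FO$.

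*Claim.* Suppose that, on one location, $p$ performs the code of a word $\alpha$ and $q$ performs the code of a word $\beta$. These accesses have a history if and only if $\alpha=\beta$.

If $\alpha=\beta$, follow each $F$ by the corresponding $O$ of the other process. This is a history.

Conversely, take a history. Each $O$ reads from a write of the other process that comes after the reader's previous access. So distinct $O$'s of one process read from distinct writes. Process $p$ performs $|\alpha|$ actions of each kind, and $q$ performs $|\beta|$. Hence $|\alpha|\le|\beta|\le|\alpha|$, and every write is read exactly once. The history is thus a sequence of pairs, each an $F$ of one process followed by an $O$ of the other. So the two action sequences are obtained from each other by exchanging $F$ and $O$, and $\alpha=\beta$. This proves the claim.

Now take an instance $(u_i,v_i)_{i\le n}$ of Post's correspondence problem [15] over $\{a,b\}$. Process $p$ guesses a nonempty sequence of indices. For each index $i$ it performs the code of $u_i$ on $x$ and the code of $v_i$ on $y$. Process $q$ guesses a word and performs the code of each letter on both $x$ and $y$. Each process then stops in a target state. In addition, $p$ may move from its initial state to a non-target state in which it can write anything forever.

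By Lemma 2.1 and the claim, a successful run yields a solution.

Given a solution, take the histories from the claim, and give the $i$-th write of each the interval $(2i-1,2i]$. First $p$ promises all its writes, certifying them in its additional state. Then $q$ executes its whole path. Finally $p$ executes its own. ∎

One process or one location gives a decidable problem by Theorem 5.1(1), and one value gives a trivial one. So none of these three parameters can be lowered.

## 4 Decidable Fragments on Rings

A relation on words is *rational* if it is recognised by a finite transducer. Rational relations are effectively closed under composition and under restriction to regular sets, and their images of regular sets are effectively regular. We use the following theorem of Chambart and Schnoebelen [4], in the formulation of [10].

**Post Embedding Theorem.** *Given a rational relation $R$, it is decidable whether there is a pair $(U,W)\in R$ with $U\sqsubseteq W$.*

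For a process $p_j$ of a ring, define

$$C_j=\{(U,W):\ \mathsf{in}(\pi)\preceq U\text{ and }W\sqsubseteq\mathsf{out}(\pi)\text{ for some path }\pi\text{ of }p_j\}.$$

Define $A_j\subseteq C_j$ in the same way with accepting paths. These relations are effectively rational, because $\preceq$ and $\sqsubseteq$ are. With respect to $\sqsubseteq$, they are upward closed in $U$ and downward closed in $W$.

**Theorem 4.1.** *It is decidable whether a program on a ring has a successful coherent execution.*

*Proof.* Paths $\pi_1,\dots,\pi_k$ form a coherent execution exactly when $\mathsf{in}(\pi_j)\preceq\mathsf{out}(\pi_{j-1})$ for all $j$. Let $R$ be the composition of $A_1,\dots,A_k$, in this order. Accepting paths of this kind exist exactly when $(U,U)\in R$ for some $U$. Since $R$ is downward closed in its second component, this holds exactly when $R$ contains a pair $(U,W)$ with $U\sqsubseteq W$. ∎

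**Theorem 4.2.** *Let $d\ge2$ and $c\in\{2,3,\dots\}\cup\{\infty\}$. Consider reachability under PS 2.0-rlx on $R_2$, with $d$ values and at most $c$ context switches. This problem is decidable if and only if $d=2$ or $c=2$.*

The undecidable cases follow from the reduction for Theorem 3.1(2), since Section 3.4 allows any number of contexts. For the others we need a converse of Lemma 3.2. Consecutive contexts of one process can be merged, so we assume that the processes alternate.

**Lemma 4.3.** *Let $n\ge2$, and let $j_1,\dots,j_n$ alternate between $1$ and $2$. A program on $R_2$ has a successful run with contexts of $p_{j_1},\dots,p_{j_n}$ if and only if there are words $W_1,\dots,W_n$ such that, with $W_{-1}=W_0=\varepsilon$:*

- *$W_{i-2}\sqsubseteq W_i$ and $(W_{i-1},W_i)\in C_{j_i}$ for $1\le i\le n$;*
- *$(W_{i-1},W_i)\in A_{j_i}$ for $i\in\{n-1,n\}$.*

*Proof.* Given a run, let $W_i$ be the content of $x_{j_i}$ after context $i$, and apply Lemma 3.2. After its last context, a process is in a target state and has no promises. This gives the second condition.

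For the converse, consider a process that has executed nothing, and whose promises spell a word $W$. Let $\pi$ be a path with $W\sqsubseteq\mathsf{out}(\pi)$ whose input can be read from the other location. Fix an embedding of $W$ into $\mathsf{out}(\pi)$. The process can execute $\pi$ as follows.

- A write in the image of the embedding fulfils the corresponding promise.
- Any other write splits the next outstanding promise, if there is one.
- Once no promise remains, writes are fresh.

The part up to the last fulfilment uses no fresh message, so it is also a certification. It remains available when the other location receives more messages.

Now, in each context $i\le n-2$, let $p_{j_i}$ only make promises, so that its location has content $W_i$. It leaves a gap on both sides of every new message, which keeps later insertions possible. The conditions on $C_1$ and $C_2$ give consistency. In contexts $n-1$ and $n$, the processes execute their accepting paths as described above. ∎

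*Proof of Theorem 4.2 for $c=2$.* By adding empty contexts, we may take $n=3$. There are two choices of $j_1$. For each, consider the pairs $(W_1,W_3)$ such that, for some $W_2$,

$$(\varepsilon,W_1)\in C_{j_1},\qquad (W_1,W_2)\in A_{j_2},\qquad (W_2,W_3)\in A_{j_1}.$$

These pairs form a rational relation. By Lemma 4.3, it remains to decide whether one of them satisfies $W_1\sqsubseteq W_3$. The Post Embedding Theorem does this. ∎

*Proof of Theorem 4.2 for $d=2$.* For $W\in\{0,1\}^*$, let $\overline W$ be the prefix of $1010\cdots$ of length $\mathsf{alt}(W)$. Then $\overline W\sqsubseteq W\preceq\overline W$, and the map $W\mapsto\overline W$ is monotone for $\sqsubseteq$. So replacing every $W_i$ by $\overline{W_i}$ preserves the conditions of Lemma 4.3.

Identify these prefixes with their lengths. Then $\sqsubseteq$ becomes $\le$. The relations $C_j$ and $A_j$ become subsets of $\mathbb N^2$, and they are effectively Presburger-definable by Parikh's theorem [14]. For finite $c$, the condition of Lemma 4.3 is therefore a sentence of Presburger arithmetic, which is decidable.

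Let $c=\infty$. A *move* from a pair $(a_1,a_2)$ replaces one component $a_j$ by some $a_j'\ge a_j$ with $(a_{3-j},a_j')\in C_j$. A pair is *attainable* if it can be reached from $(0,0)$ by moves. We have $(0,0)\in C_j$, and $C_j$ is upward closed in its first component. So at an attainable pair, either process can make a move that changes nothing. Lemma 4.3 now says that a successful run exists exactly when some attainable pair satisfies $(a_2,a_1)\in A_1$ and $(a_1,a_2)\in A_2$.

It remains to express attainability. Call a pair $b$ a *barrier* for $a$ if $b\le a$ componentwise, $b\ne a$, and for each $j$,

$$b_j=a_j\quad\text{or}\quad(b_{3-j},\,b_j+1)\notin C_j .$$

If $a$ has no barrier, we can climb from $(0,0)$ to $a$ by unit moves. If $b$ is a barrier, the closure properties of $C_j$ show that a move from a pair $\le b$ to a pair $\le a$ ends in a pair $\le b$. Then $a$ is not attainable. So a pair is attainable exactly when it has no barrier, and this is a Presburger condition. ∎

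## 5 Classification of Architectures

**Theorem 5.1.** *Fix an architecture $\mathcal A$ in which every location has a reader and a writer, and fix a data domain with at least three values. For fence-free programs on $\mathcal A$, with processes given as finite automata and with updates allowed, reachability under PS 2.0-rlx is:*

1. *NL-complete if the underlying graph of $\mathcal A$ is a forest;*
2. *NP-complete if it is not a forest and $\mathcal A$ has no load-buffering cycle;*
3. *undecidable if $\mathcal A$ has a load-buffering cycle.*

*In cases 1 and 2, a program with a successful run has one without promises or reservations. This statement and the upper bounds hold for every finite data domain.*

Case 3 follows from Theorem 3.1 by leaving the processes outside the cycle idle. For the other cases, we first pass to coherent executions.

### 5.1 Eliminating Promises

**Lemma 5.2.** *If $\mathcal A$ has no load-buffering cycle, the paths of any coherent execution can be executed by a run without promises or reservations.*

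*Proof.* Write $e\le_{\rm po}f$ if $e$ and $f$ lie on the same path and $e$ is no later than $f$. Write $f\to e$ if $f$ is a write or update, $e$ is a read or update, and $f$ strictly precedes $e$ in a history. We claim that the union of $\to$ and the strict path order is acyclic. Otherwise, choose a cycle

$$e_1\le_{\rm po}f_1\to e_2\le_{\rm po}f_2\to\cdots\to e_k\le_{\rm po}f_k\to e_1$$

with $k$ minimal. Histories agree with paths, so $k\ge2$. Let $i\ne j$.

- Suppose that $e_i$ and $e_j$ belong to one process, say $e_i\le_{\rm po}e_j$. Then $e_i\le_{\rm po}f_j$, which shortens the cycle.
- Suppose that $f_i$ and $f_j$ access one location, say with $f_i$ no later than $f_j$ in its history. Then $f_i\to e_{j+1}$, which also shortens the cycle.

So the $k$ processes are distinct and the $k$ locations are distinct. They form a load-buffering cycle, a contradiction.

Execute the paths in a linear extension of this acyclic relation. Give the $i$-th writing access of a history the interval $(2i-1,2i]$ if it is a plain write, and $(2i-2,2i]$ if it is an update. Every read and update finds its source in memory. The conditions on views hold because histories agree with paths. Each new message is fresh, since a message with left endpoint $2i$ can only come from an update that reads the $i$-th write, and that update is executed later. With no promises, every state is consistent. ∎

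By Lemmas 2.1 and 5.2, reachability in cases 1 and 2 is equivalent to the existence of a successful coherent execution, and promises are redundant.

### 5.2 Upper Bounds

An *event* is an occurrence of a transition in a path. Every vertex of $\mathcal A$ carries a sequence of events: its path or its history. Two such sequences share events only if their vertices are adjacent, and they order their shared events in the same way. The next lemma uses only these two facts.

**Lemma 5.3.** *If a set of vertices induces a forest in the underlying graph, its sequences can be merged into one total order that extends them all.*

*Proof.* Remove a vertex with at most one neighbour in the set, and merge the remaining sequences by induction. The events that the removed sequence shares with the result all belong to that neighbour, so they already appear in the right order. Insert its other events in their places. ∎

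*Proof of case 1.* By Lemma 5.3, every coherent execution merges into a sequentially consistent one. The converse is immediate. So the problem is reachability in the graph of tuples of process states and location values. For fixed $\mathcal A$, such a tuple takes logarithmic space. For hardness, encode a directed graph by the $\varepsilon$-transitions of one process. ∎

Membership in NP follows from the next lemma.

**Lemma 5.4.** *Let $\mathcal A$ have $h$ vertices and no load-buffering cycle. Let $N$ bound the number of values and the number of states of each process. If there is a successful coherent execution, there is one with fewer than $(N+1)^h$ events.*

*Proof.* A *witness* is defined like a successful coherent execution, except that the history of $x$ may omit writes by processes that are not allowed to read $x$.

A witness can be completed to a coherent execution with the same paths. Insert the omitted writes of each such process, in order, directly before its next retained write to $x$, or at the end of the history if there is none. That retained write is not an update, so no read or update changes its source.

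Take a witness that minimises the total length of its paths and histories. Let $D$ be a strongly connected component of $\mathcal A$. Every edge inside $D$ lies on a simple directed cycle, which must have length two. So the edges inside $D$ come in opposite pairs. An undirected cycle in $D$ would then be a load-buffering cycle. Hence $D$ induces a tree, and Lemma 5.3 merges its sequences into one sequence $\sigma_D$.

Call an event of $\sigma_D$ *exported* if it is one of the following:

- a write by a process in $D$ that appears in the history of a location outside $D$;
- a read of a location in $D$ by a process outside $D$.

Label each of the $|\sigma_D|+1$ prefixes of $\sigma_D$ by the resulting states of the processes in $D$ and values of the locations in $D$. There are at most $N^{|D|}$ labels.

Suppose that two different prefixes have the same label, with no exported event between them. Delete the events between them from the sequences of $D$. These remain accepting paths and legal histories. An update never involves two components, so a deleted event that also occurs outside $D$ is of one of two kinds.

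- It is a plain read of a location outside $D$. Delete it from that history too, which remains legal.
- It is a write to a location in $D$ by a process outside $D$. That process is not allowed to read the location, or it would belong to $D$. Keep the event in its path as an omitted write.

This gives a shorter witness, which is impossible. So if $\sigma_D$ has $e_D$ exported events, then

$$|\sigma_D|+1\le(e_D+1)\,N^{|D|}.$$

List the components as $D_1,\dots,D_r$ so that edges between components go from later to earlier ones. Put $s_i=1+\sum_{l\le i}|\sigma_{D_l}|$. Every exported event of $D_i$ occurs in the sequence of an earlier component, so $e_{D_i}+1\le s_{i-1}$. Therefore

$$s_i\le s_{i-1}\bigl(1+N^{|D_i|}\bigr)\le s_{i-1}(N+1)^{|D_i|}.$$

Since $s_0=1$, we obtain $s_r\le(N+1)^h$. ∎

### 5.3 NP-Hardness

Assume case 2. Let $p_1,x_1,p_2,x_2,\dots,p_k,x_k$, with $k\ge2$, be a simple cycle of the underlying graph. We take $1$ and $2$ as bits, and fix a length $L$.

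**Equality gadgets.** For each $x_j$, we define how its two *ends* $p_j$ and $p_{j+1}$ *signal* a bit $b$. The gadget may use a third process as a helper. If each end signals exactly $L$ bits, then a history of $x_j$ will exist, for some behaviour of the helper, exactly when the two bit strings are equal. The following cases are exhaustive.

- *One end may write and the other may read.* The first writes $b0$ and the second reads $b0$. The word read is reduced and is as long as the word written. By (1), they are equal.
- *Both ends may only read.* Each end reads $b0$. The helper is a writer of $x_j$, and it writes an arbitrary word of $(\{1,2\}0)^L$. As in the first case, both ends must read exactly this word.
- *Both ends may only write.* Process $p_j$ writes $b$, and $p_{j+1}$ writes $3-b$ followed by $0$. The helper is a reader of $x_j$, and it reads an arbitrary word of $\{120,210\}^L$. This word is reduced, and its length $3L$ is the total number of writes. So it lists all the writes in history order. Its zeros come from $p_{j+1}$. Hence its $i$-th triple consists of the $i$-th signal of each end. The two nonzero letters of the triple differ, so the two bits agree.

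In each case, equal strings have a history in which every write is read immediately.

**The reduction.** Take a CNF formula with $n$ variables and $m$ clauses, and put $L=n(m+1)$. A block of $n$ bits represents an assignment.

Each $p_j$ with $j\ge2$ guesses $L$ bits, one at a time, and signals each on both $x_{j-1}$ and $x_j$. Process $p_1$ does the following.

1. It signals an arbitrary block $B_0$ on $x_k$.
2. For $i=1,\dots,m$, it guesses a block $B_i$ bit by bit, signals each bit on both $x_1$ and $x_k$, and checks that $B_i$ satisfies clause $i$.
3. It signals an arbitrary block $B_{m+1}$ on $x_1$.

A process that serves as a helper performs its duties one after another, after any code given above. The helper of $x_j$ is neither end of $x_j$, so it makes no other access to that location. Each process has its target at the end of its code. All the automata have polynomial size.

Coherence is a separate condition on each location. So a successful coherent execution exists exactly when $p_1$ has an accepting path with

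$$B_0B_1\cdots B_m=B_1\cdots B_mB_{m+1}.$$

This equation says that all the blocks are equal. Such a path therefore exists exactly when the formula is satisfiable. This completes the proof of Theorem 5.1. ∎

## 6 Conclusion

For fence-free relaxed programs with at least three values, the bound on promises in [1] can be removed exactly on the architectures without a load-buffering cycle. On those architectures, promises add no behaviour. Every other architecture is undecidable. On rings, the cause is that successive certifications of a growing promise set enforce a counting constraint that coherence alone does not impose.

The classification does not cover fences. It also leaves open the classification for two values. There, Theorems 3.5 and 4.2 show that architectures with a load-buffering cycle can fall on either side.
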